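\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
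\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Semiglobal Taylor Expansions for Bilinear Optimal Control Problems by Adding Unstable Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infinite-horizon quadratic optimal control problem is studied for a parabolic bilinear system with a scalar control and a stabilizable linearization. A polynomial drift of finite rank with a one-sided growth bound is allowed. The Taylor series of the value function at the steady state is in general only of local use. This obstruction is removed by appending finitely many unstable linear modes to the system. The Riccati equation and the generalized Lyapunov equations of the extended system define a power series whose radius of convergence tends to infinity with the number of modes. On any bounded set on which the value function is bounded, and for sufficiently many modes, the value function is exactly the minimum of this series over the appended variables in a ball. The minimum is subject to finitely many equality constraints, which are absent for stable bilinear systems. Truncation at a large degree $p$ gives a stabilizing dynamic polynomial feedback law, initialized by a finite-dimensional polynomial minimization, whose cost is optimal up to $\mathcal{O}(\theta^p)$. The ratio $\theta\in(0,1)$ can be prescribed. The number of modes depends on the set and on $\theta$, but not on $p$. The value function need not be differentiable and optimal controls need not be unique. The results apply to a controlled Fokker-Planck equation.
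\end{abstract}

{\em Keywords:} Value function, Al'brekht's method, bilinear control systems, generalized Lyapunov equations, dynamic feedback, Laguerre functions, Fokker-Planck equation.

{\em AMS Classification:} 49J20, 49L20, 49N35, 93D15.

\section{Introduction}

This article is concerned with the optimal stabilization problem
\begin{align}
\mV(y_0):=\inf_{u\in L^2(0,\infty)}\ & \mJ(u,y_0),\qquad \mJ(u,y_0):=\frac12\int_0^\infty\|y(t)\|_Y^2\dd t+\frac\alpha2\int_0^\infty u(t)^2\dd t, \label{eq:P}\tag{$P$}\\
\text{where: }\ & \dot y=Ay+Lf(Hy)+(Ny+B)u,\qquad y(0)=y_0. \label{eq:state}
\end{align}
The state equation is posed in a Gelfand triple $V\subset Y\subset V^*$. The operator $A$ is associated with a coercive form, $N$ and $N^*$ lie in $\mL(V,Y)$, $B\in Y$, $\alpha>0$, and $(A,B)$ is stabilizable. For $f=0$, this is the bilinear problem of Breiten, Kunisch, and Pfeiffer \cite{BKP}. The additional term, in which $H\in\mL(Y,\R^d)$, $L\in\mL(\R^d,Y)$, and $f$ is a polynomial map obeying a one-sided growth bound, is included in order to cover finite-dimensional systems with a polynomial drift as well. The precise assumptions \eqref{A1}--\eqref{A5} are listed in Subsection \ref{sub:state} and are in force throughout.

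The power series method of Al'brekht \cite{Alb} and Lukes \cite{Luk} computes the Taylor expansion of $\mV$ at $0$ from one Riccati equation and a sequence of linear equations. It was developed for infinite-dimensional bilinear systems in \cite{BKP}, where the linear equations are called generalized Lyapunov equations. The feedback law obtained there from the expansion of degree $p$ is optimal up to $\mathcal{O}(\|y_0\|_Y^{p+1})$, on a small ball which depends on $p$. In applications, however, the perturbation $y_0$ is given and only the degree can be chosen. One would therefore like the error to vanish as $p\to\infty$, on a prescribed set of initial states. The Taylor polynomials of $\mV$ cannot achieve this in general. Already for a stable bilinear system in the plane, $\mV$ can have a kink, and then no sequence of polynomials of degree $p$ converges to $\mV$ at a geometric rate (Subsection \ref{sub:kink}).

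Our goal is to show that a single expansion at the origin nevertheless solves \eqref{eq:P} for large initial states, if it is carried out for a larger system. We describe the result in the \emph{stable bilinear case}, in which $f=0$ and $e^{At}$ is exponentially stable. We append to \eqref{eq:state} the equation
\begin{equation}\label{eq:modes}
\dot\xi=\Lambda\xi-bu,\qquad
\Lambda=\begin{pmatrix}1&&&\\2&1&&\\ \vdots&\ddots&\ddots&\\2&\cdots&2&1\end{pmatrix}\in\R^{m\times m},\qquad
b=\sqrt2\begin{pmatrix}1\\ \vdots\\1\end{pmatrix}\in\R^m.
\end{equation}
These $m$ modes are unstable. They do not act on $y$ and do not enter the cost, but the control has to stabilize them too. The extended system is again bilinear, and the recursion of \cite{BKP}, started with the stabilizing solution of its Riccati equation, produces a formal series $\mW(y,\xi)=\sum_{k\ge2}T_k(y,\xi)$. Let $\mW_p$ be its truncation at degree $p$, and let $|\xi|_*^2=\sum_{j=0}^{m-1}(2j+1)\xi_j^2$. We prove three statements.

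First, the radius of convergence of $\mW$, for the norm $(\|y\|_Y^2+|\xi|_*^2)^{1/2}$, is at least $c\sqrt{\log m}$ for large $m$, with $c>0$ independent of $m$.

Second, for every $R>0$ there is $r_0$ such that, for all sufficiently large $m$,
\begin{equation}\label{eq:intro1}
\mV(y_0)=\min_{|\xi|_*\le r_0}\mW(y_0,\xi)\qquad\text{whenever }\|y_0\|_Y\le R.
\end{equation}
This identity is exact for finite $m$. All singularities of $\mV$ in the ball are produced by the finite-dimensional minimization.

Third, let $\theta\in(0,1)$ be given and let $m$ be fixed, sufficiently large in terms of $R$ and $\theta$. Let $\xi_0$ minimize the polynomial $\mW_p(y_0,\cdot)$ on $\{|\xi|_*\le r_0\}$, and let $u_p$ be the control generated by the polynomial feedback law of the extended system, started at $(y_0,\xi_0)$. Then, for large $p$ and uniformly for $\|y_0\|_Y\le R$, the closed-loop trajectory tends to $0$ and
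\begin{equation}\label{eq:intro2}
|\mV(y_0)-\mW_p(y_0,\xi_0)|\le C\theta^p,\qquad \mJ(u_p,y_0)\le\mV(y_0)+C\theta^p.
\end{equation}

If $A$ is unstable or $f\ne0$, the value function can take the value $+\infty$. The three statements then remain true with the ball replaced by
\begin{equation*}
\mY_R=\{y_0\in Y:\ \|y_0\|_Y\le R,\ \mV(y_0)\le R\}.
\end{equation*}
In this case, modes are also attached to finitely many artificial inputs, the minimization has constraints, and the controller has one correction term. For $N=0$, the radius of convergence grows at least like a power of $m$.

We now discuss earlier work. The analysis of \cite{BKP} was sharpened in \cite{BKP2}, where $\mV$ is shown to be smooth near $0$, and was transferred to the Navier-Stokes equations in \cite{BKPNS}; see also \cite{Kre}. Numerical realizations are described in \cite{BKPnum} and, for very large systems, in \cite{CK}. The guarantees in these works are local. The limitation of the method by complex singularities is discussed for scalar systems in \cite{ESM}. Patchy methods \cite{NK,AK} enlarge the domain by computing further expansions at other points of a region where $\mV$ is smooth. Convergence on large sets has been proved for approximations of a different kind, based on sums of squares \cite{KHJ,JP}, on neural networks \cite{KW}, or on smoothing of the value function \cite{KVV}. These results concern finite-dimensional systems. We are not aware of an earlier polynomial method which converges geometrically in the degree on sets containing kinks of $\mV$, even in finite dimension.

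Several ingredients of our construction have a history. The exact elimination of all but finitely many modes from a variational problem is the reduction of Amann and Zehnder \cite{AZ}. On bounded time intervals, such reductions yield generating functions with finitely many parameters for Hamilton-Jacobi equations, in the sense of Chaperon, Sikorav, and Viterbo; see \cite{BC,GZ}. Value functions are obtained by minimization over a Lagrangian manifold in \cite{Day}, and over initial costates in \cite{YDG}. Laguerre functions serve to approximate controls in predictive control \cite{Wang}. Sassano and Astolfi \cite{SA} use a different dynamic extension, built on an algebraic solution of the Hamilton-Jacobi equation, to construct approximately optimal feedback laws. What is new here is that the reduced function solves an autonomous Hamilton-Jacobi equation to which Al'brekht's recursion applies, and that it is holomorphic on arbitrarily large balls centered at the steady state. The usual compactness argument for the reduction is not available on the half-line, since the eliminated modes can interact with each other at late times. It is replaced by the decoupling estimate of Proposition \ref{prop:dec}.

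The article is organized as follows. Section \ref{sec:prelim} collects the assumptions and some tools. In Section \ref{sec:HJ}, we set up the extended Hamilton-Jacobi equation and the associated Lyapunov equations. The radius of convergence is estimated in Section \ref{sec:series} (Theorem \ref{thm:radius}). Section \ref{sec:loop} deals with the closed-loop system and Section \ref{sec:opt} with bounds on optimal controls. In Section \ref{sec:error}, we prove the general forms of \eqref{eq:intro1} and \eqref{eq:intro2} (Theorems \ref{thm:rep} and \ref{thm:error}). Section \ref{sec:ex} contains two examples.

\section{Analytical preliminaries}\label{sec:prelim}

\subsection{State equation}\label{sub:state}

Let $V\subset Y\subset V^*$ be real Hilbert spaces, with dense and compact embeddings. The inner product of $Y$ and the duality between $V$ and $V^*$ are both written $\langle\cdot,\cdot\rangle$. Let $a$ be a bounded bilinear form on $V$ such that, for some $\nu>0$ and $\lambda\ge0$,
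\begin{equation}\label{A1}\tag{A1}
a(y,y)\ge\nu\|y\|_V^2-\lambda\|y\|_Y^2\qquad\text{for all }y\in V.
\end{equation}
We define $A\in\mL(V,V^*)$ by $\langle Ay,\cdot\rangle=-a(y,\cdot)$. Its part in $Y$, with domain $\mD(A)$, generates an analytic semigroup. We assume that
\begin{gather}
N\in\mL(V,Y),\text{ and }N^*\in\mL(Y,V^*)\text{ restricts to an element of }\mL(V,Y),\label{A2}\tag{A2}\\
[\mD(A),Y]_{1/2}=[\mD(A^*),Y]_{1/2}=V,\label{A3}\tag{A3}\\
e^{(A+BF)t}\text{ is exponentially stable on $Y$ for some }F\in\mL(Y,\R).\label{A4}\tag{A4}
\end{gather}
By \eqref{A2}, $N$ extends to an element of $\mL(Y,V^*)$. These four assumptions are contained in those of \cite{BKP}. Finally, $f\colon\R^d\to\R^d$ is a polynomial map such that, for some $C>0$,
\begin{equation}\label{A5}\tag{A5}
f(0)=0,\quad Df(0)=0,\quad\langle Lf(Hy),y\rangle\le C\big(\|y\|_Y^2+\|y\|_Y^4\big)\quad\text{for all }y\in Y.
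\end{equation}
For $Y=\R^d$ and $L=H=I$, this admits every drift of degree at most three, as well as dissipative nonlinearities of any degree.

We may and do assume that
\begin{equation*}
A_s:=A-LH\quad\text{generates an exponentially stable semigroup.}
\end{equation*}
Indeed, let $\kappa=\lambda+\|LH\|$. By compactness, there is an isometry $\iota\colon\R^n\to Y$ with $\kappa\|y-\iota\iota^*y\|_Y^2\le\frac\nu2\|y\|_V^2$ on $V$. Replacing $L$, $H$, $f$ by $(L,\kappa\iota)$, $(H,\iota^*)$, $(f,0)$ does not change \eqref{eq:state} and gives $-\langle A_sy,y\rangle\ge\frac\nu2\|y\|_V^2$. In the stable bilinear case we take $d=0$, and all objects with values in $\R^d$ disappear from what follows.

For an interval $I$, let $W(I)$ and $W^1(I)$ be the spaces of continuous functions on $\bar I$, with values in $Y$ and $V$ respectively, for which the following norms are finite:
\begin{align*}
\|y\|_{W(I)}^2&=\sup_I\|y\|_Y^2+\int_I\big(\|y\|_V^2+\|\dot y\|_{V^*}^2\big)\dd t,\\
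\|y\|_{W^1(I)}^2&=\sup_I\|y\|_V^2+\int_I\big(\|y\|_V^2+\|\dot y\|_Y^2\big)\dd t.
\end{align*}
For $I=(0,\infty)$, we write $W_\infty$ and $W^1_\infty$. Elements of $W_\infty$ tend to $0$ in $Y$ as $t\to\infty$. The same notation is used when a finite-dimensional factor is added to $V$, $Y$, and $V^*$. Solutions to \eqref{eq:state} are sought in $W(0,T)$ for all $T>0$, and we set $\mJ(u,y_0)=+\infty$ if there is none. The next three lemmas are of a standard nature and are proved in the Appendix.

\begin{lemma}\label{lem:lin}
Let $\tilde A-A\in\mL(Y)$ and let $e^{\tilde At}$ be exponentially stable. There is $C>0$ such that, for every $I=(s,T)$ with $0\le s<T\le\infty$, the equation $\dot\eta=\tilde A\eta+K(t)\eta+g$ with given $\eta(s)$ has a unique solution, and
\begin{align}
\|\eta\|_{W(I)}&\le C\exp\big(C\|K\|^2_{L^2(I;\mL(Y,V^*))}\big)\big(\|\eta(s)\|_Y+\|g\|_{L^2(I;V^*)}\big),\label{eq:lin0}\\
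\|\eta\|_{W^1(I)}&\le C\exp\big(C\|K\|^2_{L^2(I;\mL(V,Y))}\big)\big(\|\eta(s)\|_V+\|g\|_{L^2(I;Y)}\big),\label{eq:lin1}
\end{align}
whenever the respective right-hand side is finite. Moreover, for $u\in L^2(0,\infty)$ and $g\in L^2(0,\infty;Y)$, the equation $-\dot q=A_s^*q+uN^*q+g$ has a unique solution $q=q[u,g]\in W^1_\infty$, and
\begin{equation}\label{eq:adj}
\|q\|_{W^1(s,\infty)}\le C\exp\big(C\|N^*\|_{\mL(V,Y)}^2\|u\|_{L^2}^2\big)\|g\|_{L^2(s,\infty;Y)}\qquad\text{for all }s\ge0.
\end{equation}
All of this also holds for complex $K$, $u$, $g$, and $\eta(s)$.
\end{lemma}

Integration by parts shows that $q=q[u,g]$ satisfies
\begin{equation}\label{eq:dual}
\int_0^\infty\langle g,\eta\rangle\dd t=\langle q(0),\eta(0)\rangle+\int_0^\infty\langle q,\dot\eta-A_s\eta-uN\eta\rangle\dd t\qquad\text{for all }\eta\in W_\infty.
\end{equation}

\begin{lemma}\label{lem:pert}
Let $X=Y\times\R^n$, with a Hilbert product norm. Let $\mA$ be a bounded perturbation of $\operatorname{diag}(A,0)$ generating an exponentially stable semigroup on $X$, and let $\rho,\kappa>0$. There are $\varepsilon_0,C>0$ with the following property. Let $\mN\colon\{\|x\|_X\le\rho+1\}\to V^*\times\R^n$ be of class $C^2$, with $\mN(0)=0$, $D\mN(0)=0$, and $\|D^2\mN\|\le\kappa$. Let $\|\hat x\|_{W_\infty}\le\kappa$ and $\sup_t\|\hat x(t)\|_X\le\rho$. If $x_0$ and $g$ satisfy
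\begin{equation*}
\varepsilon:=\|x_0-\hat x(0)\|_X+\big\|\mA\hat x+\mN(\hat x)+g-\dot{\hat x}\big\|_{L^2(0,\infty;V^*\times\R^n)}\le\varepsilon_0,
\end{equation*}
then $\dot x=\mA x+\mN(x)+g$, $x(0)=x_0$, has a solution with $\|x-\hat x\|_{W_\infty}\le C\varepsilon\le1$.
\end{lemma}

\begin{lemma}\label{lem:exist}
For every $R>0$ there is $C>0$ such that, for all $y_0\in\mY_R$, problem \eqref{eq:P} has a solution and every optimal trajectory satisfies $\|\bar y\|_{W_\infty}\le C$.
\end{lemma}

\subsection{Notation and Laguerre functions}

Complexified spaces carry their Hermitian norms, while $\langle\cdot,\cdot\rangle$ and the Euclidean dot product are extended bilinearly. Gradients refer to these bilinear products. We use Cauchy's estimates for holomorphic maps between Banach spaces \cite{Muj}. We set
\begin{equation*}
\omega(r)=2r\exp(n_N^2r^2)\quad\text{for }r\ge1,\qquad n_N=\|N\|_{\mL(V,Y)}+\|N^*\|_{\mL(V,Y)}.
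\end{equation*}
\emph{The letter $M$ stands for $\omega(r)^c$, where the exponent $c$ depends only on the data of the problem and may change from line to line.} In particular, $M$ is independent of $m$. Since $\omega(r)\ge2r\ge 2$, constants and powers of $r$ are absorbed in $M$. So are the factors in Lemma \ref{lem:lin} when $K=uN$ and $\|u\|_{L^2}\le2r$.

The Laguerre functions $e_j(t)=\sqrt2\,e^{-t}\mathrm{L}_j(2t)$, $j\ge0$, where $\mathrm{L}_j$ is the Laguerre polynomial of degree $j$, form an orthonormal basis of $L^2(0,\infty)$. They satisfy \cite[Chapter V]{Sze}
\begin{equation}\label{eq:lag}
e_j(0)=\sqrt2,\qquad\dot e_j=-e_j-2\sum_{i<j}e_i,\qquad-\frac{\mathrm d}{\mathrm dt}(t\dot e_j)+te_j=(2j+1)e_j,
\end{equation}
and the Laplace transform of $e_j$ is $\sqrt2(s-1)^j(s+1)^{-j-1}$. With $\Lambda$ and $b$ as in \eqref{eq:modes}, we thus have
\begin{equation*}
\be(t):=(e_0(t),\dots,e_{m-1}(t))^\top=e^{-\Lambda t}b.
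\end{equation*}
For a scalar or vector-valued $\psi\in L^2$, we write $\psi_j=\int_0^\infty e_j\psi\dd t$ and $|\psi|_*^2=\sum_{j\ge0}(2j+1)|\psi_j|^2$. Let $E_m$ be the space of those $\psi$ with $\psi_j=0$ for $j\ge m$, and let $P_m$ and $P_m^\perp$ be the orthogonal projections onto $E_m$ and $E_m^\perp$. Clearly,
\begin{equation}\label{eq:proj}
\|P_m^\perp\psi\|_{L^2}\le m^{-1/2}|\psi|_*,\qquad|P_m\psi|_*\le(2m)^{1/2}\|\psi\|_{L^2}.
\end{equation}
The left shift is denoted by $\sigma_s\psi=\psi(s+\cdot)$, $s\ge0$.

\begin{lemma}\label{lem:lag}
If $\psi\in L^2\cap L^\infty\cap H^1_{\mathrm{loc}}(0,\infty)$, then
\begin{equation}\label{eq:bessel}
|\psi|_*^2\le\int_0^\infty t\big(|\dot\psi|^2+|\psi|^2\big)\dd t.
\end{equation}
If $\psi\in E_m$, then equality holds, $\sigma_s\psi\in E_m$, and $|\sigma_s\psi|_*\le|\psi|_*$.
\end{lemma}

\begin{proof}
Suppose that the integral is finite, and let $[\cdot,\cdot]$ be the corresponding inner product. By \eqref{eq:lag} and integration by parts, $[\psi,e_j]=(2j+1)\psi_j$. The boundary terms vanish because $\psi$ is bounded. The functions $(2j+1)^{-1/2}e_j$ are therefore orthonormal for $[\cdot,\cdot]$, and \eqref{eq:bessel} is Bessel's inequality, with equality on $E_m$. The invariance of $E_m$ follows from $\be(s+t)=e^{-\Lambda s}\be(t)$, and a left shift does not increase the integral.
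\end{proof}

\section{Derivation of the extended equations}\label{sec:HJ}

\subsection{An entire Lagrangian}

Let $h(y)=Hy+f(Hy)$, so that $Ay+Lf(Hy)=A_sy+Lh(y)$. We regard $z=h(y)$ as a constraint on an artificial input $z$, with multiplier $\mu$. For $v=(u,z,\mu)\in L^2(0,\infty;U)$, where $U=\R\times\R^d\times\R^d$, let $y=S(y_0,v)$ be the solution to
\begin{equation}\label{eq:relaxed}
\dot y=A_sy+(Ny+B)u+Lz,\qquad y(0)=y_0.
\end{equation}
We define $\Phi(y_0,v)=\int_0^\infty\ell(y,v)\dd t$, where
\begin{equation*}
\ell(y,v)=\tfrac12\langle y,y\rangle+\tfrac\alpha2u^2+\mu\cdot(h(y)-z)=\tfrac12\langle y,y\rangle+\mu\cdot h(y)+\tfrac12v\cdot\Sigma v
\end{equation*}
and $\Sigma(u,z,\mu)=(\alpha u,-\mu,-z)$. The matrix $\Sigma$ is symmetric and invertible. For $d=0$, $\Phi$ is simply $\mJ$. The \emph{adjoint state} of $(y_0,v)$ is $q=q[u,\,y+Dh(y)^*\mu]$. For $y\in Y$ and $q\in V$, we set
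\begin{equation*}
G(y,q)=\big(\langle q,Ny+B\rangle,\ L^*q,\ h(y)\big)\in U.
\end{equation*}

\begin{lemma}\label{lem:Phi}
The maps $S$, with values in $W_\infty$, and $\Phi$ are holomorphic on the whole complexification of $Y\times L^2(0,\infty;U)$. If $\|y_0\|_Y,\|v\|_{L^2}\le2r$, then $\|y\|_{W_\infty}+\|q\|_{W^1_\infty}+|\Phi(y_0,v)|\le M$. Moreover,
\begin{gather}
\nabla_v\Phi(y_0,v)=\Sigma v+G(y,q),\qquad\nabla_{y_0}\Phi(y_0,v)=q(0),\label{eq:grad}\\
\nabla_v\Phi(y(s),\sigma_sv)=\sigma_s\nabla_v\Phi(y_0,v)\qquad\text{for all }s\ge0.\label{eq:shift}
\end{gather}
\end{lemma}

\begin{proof}
The operator $y\mapsto(\dot y-A_sy-uNy,y(0))$ from $W_\infty$ to $L^2(0,\infty;V^*)\times Y$ is a continuous affine function of $u$. By Lemma \ref{lem:lin}, it is invertible for every complex $u$. Hence $S$ is holomorphic, and so is $\Phi$, because $\int_0^\infty\ell\dd t$ is a continuous polynomial on $W_\infty\times L^2$. The bounds follow from \eqref{eq:lin0} and \eqref{eq:adj}. The derivative $\eta$ of $S$ in the direction $(\delta y_0,\delta v)$ satisfies $\dot\eta-A_s\eta-uN\eta=(Ny+B)\delta u+L\delta z$ and $\eta(0)=\delta y_0$. Thus \eqref{eq:dual} gives \eqref{eq:grad}. Finally, the state and the adjoint state of $(y(s),\sigma_sv)$ are $\sigma_sy$ and $\sigma_sq$, by uniqueness. This yields \eqref{eq:shift}.
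\end{proof}

\subsection{The Hamilton-Jacobi equation and the generalized Lyapunov equations}

We attach the modes \eqref{eq:modes} to each component of $v$, that is, we consider
\begin{equation}\label{eq:xi}
\dot\xi=\Lambda\xi-bv,\qquad\xi=(\xi_0,\dots,\xi_{m-1})\in U^m,
\end{equation}
where $\Lambda$ and $b$ act on the index $j$. For $v\in L^2$, the only square-integrable solution is
\begin{equation}\label{eq:moments}
\xi(s)=\int_s^\infty e^{-\Lambda(t-s)}bv(t)\dd t=\int_0^\infty\be(t)\,v(s+t)\dd t.
\end{equation}
Stabilizing \eqref{eq:xi} from the initial value $\xi$ thus amounts to prescribing $P_mv=v_\xi:=\sum_{j<m}\xi_je_j$.

The extended state is $x=(y,\xi)\in X:=Y\times U^m$. Gradients and adjoints in $X$ refer to the Euclidean product of $U^m$. Balls, on the other hand, refer to the norms
\begin{equation*}
|\xi|_*=|v_\xi|_*,\qquad\|x\|_*=\big(\|y\|_Y^2+|\xi|_*^2\big)^{1/2}.
\end{equation*}
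We write $\nabla_\mu$ for the part of $\nabla_\xi$ that belongs to the $\mu$-components of $\xi_0,\dots,\xi_{m-1}$, and we set
\begin{equation*}
\bA x=(A_sy,\Lambda\xi),\qquad\bB v=(Bu+Lz,-bv),\qquad\bH x=(0,0,Hy)\in U.
\end{equation*}
The Hamilton-Jacobi equation of the system \eqref{eq:relaxed}, \eqref{eq:xi} with running cost $\ell$ is obtained by making the Hamiltonian stationary in $v$. It reads
\begin{equation}\label{eq:HJ}
D\mW(x)\bA x+\tfrac12\|y\|_Y^2-\tfrac12\Gamma(x)\cdot\Sigma^{-1}\Gamma(x)=0,\qquad\Gamma(x):=G(y,\nabla_y\mW(x))-b^\top\nabla_\xi\mW(x),
\end{equation}
for $x\in\mD(\bA)=\mD(A)\times U^m$. The stationary point is
\begin{equation}\label{eq:fb}
\bv(x)=(\bu(x),\bz(x),\boldsymbol\mu(x)):=-\Sigma^{-1}\Gamma(x),\qquad\text{so that}\quad h(y)-\bz(x)=b^\top\nabla_\mu\mW(x).
\end{equation}

We insert a formal series $\mW=\sum_{k\ge2}T_k$. Here $T_k(x)=\frac1{k!}\mT_k(x,\dots,x)$, with $\mT_k$ a bounded symmetric multilinear form on $X$, and $T_2(x)=\frac12\langle\Pi x,x\rangle$. If $f_k$ denotes the homogeneous part of degree $k$ of $f$, the homogeneous parts of $\Gamma$ are
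\begin{equation*}
\Gamma_1(x)=(\bB^*\Pi+\bH)x,\qquad\Gamma_k(x)=\bB^*\nabla T_{k+1}(x)+\tilde\Gamma_k(x)\quad(k\ge2),
\end{equation*}
where $\tilde\Gamma_k(x)=(\langle\nabla_yT_k(x),Ny\rangle,0,f_k(Hy))$. The terms of degree two in \eqref{eq:HJ} give the Riccati equation
\begin{equation}\label{eq:ric}
2\langle\Pi x,\bA x\rangle+\|y\|_Y^2-\Gamma_1(x)\cdot\Sigma^{-1}\Gamma_1(x)=0,\qquad x\in\mD(\bA).
\end{equation}
A self-adjoint solution $\Pi\in\mL(X)$ is called stabilizing if $\bA_\Pi:=\bA-\bB\Sigma^{-1}(\bB^*\Pi+\bH)$ generates an exponentially stable semigroup. The terms of degree $k\ge3$ give
\begin{equation}\label{eq:lyap}
DT_k(x)\bA_\Pi x=\Gamma_1(x)\cdot\Sigma^{-1}\tilde\Gamma_{k-1}(x)+\frac12\sum_{i=2}^{k-2}\Gamma_i(x)\cdot\Sigma^{-1}\Gamma_{k-i}(x),\qquad x\in\mD(\bA).
\end{equation}
The right-hand side involves only $T_2,\dots,T_{k-1}$. Polarization turns the left-hand side into a multiple of $\sum_i\mT_k(x_1,\dots,\bA_\Pi x_i,\dots,x_k)$, so that \eqref{eq:lyap} is a generalized Lyapunov equation in the sense of \cite{BKP}. For $d=0$, equations \eqref{eq:ric} and \eqref{eq:lyap} are the recursion of that article for the bilinear system \eqref{eq:state}, \eqref{eq:modes}, with a cost that does not involve $\xi$.

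\section{Construction and convergence of the expansion}\label{sec:series}

We construct a holomorphic solution to \eqref{eq:HJ} on a large ball, by fixing $P_mv=v_\xi$ and making $\Phi$ stationary with respect to $P_m^\perp v$. An element of $E_m^\perp$ can only oscillate rapidly or act at late times. In both cases it hardly interacts with the trajectory generated by $(y_0,v_\xi)$. The first subsection quantifies this.

\subsection{Decoupling of the high modes}

\begin{lemma}\label{lem:weight}
Let $r\ge1$. Consider complex data with $\|y_0\|_Y\le r$, $\int_0^\infty(1+t)|v|^2\dd t\le2r^2$, and $\|u^+\|_{L^2}\le2r$. Let $y=S(y_0,v)$ and $q=q[u^+,g]$. Then
\begin{equation}\label{eq:weight}
|h(y)|_*\le M,\qquad|\langle q,Ny+B\rangle|_*^2+|L^*q|_*^2\le M\int_0^\infty(1+t)\|g\|_Y^2\dd t.
\end{equation}
If $q$ is the adjoint state of $(y_0,v)$, then $|G(y,q)|_*\le M$.
\end{lemma}

\begin{proof}
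For almost every $s>0$ we have $y(s)\in V$, and \eqref{eq:lin1} yields
\begin{equation*}
\|y\|_{W^1(s,\infty)}^2\le M\Big(\|y(s)\|_V^2+\int_s^\infty|v|^2\dd t\Big).
\end{equation*}
We integrate over $s\in(0,\infty)$ and use Fubini's theorem and $\|y\|_{W_\infty}\le M$. This gives
\begin{equation}\label{eq:smooth}
\sup_{t>0}\,t\|y(t)\|_V^2+\int_0^\infty t\big(\|y\|_V^2+\|\dot y\|_Y^2\big)\dd t\le M.
\end{equation}
In the same way, \eqref{eq:adj} implies
\begin{equation}\label{eq:smoothq}
\sup_{t\ge0}\|q(t)\|_V^2+\int_0^\infty(1+t)\big(\|q\|_V^2+\|\dot q\|_Y^2\big)\dd t\le M\int_0^\infty(1+t)\|g\|_Y^2\dd t.
\end{equation}
Since $|h(y)|\le M\|y\|_Y$ and $\|Dh(y)\|\le M$ along the trajectory, the bounds for $h(y)$ and $L^*q$ follow from \eqref{eq:bessel}. The function $\psi=\langle q,Ny+B\rangle$ satisfies $|\psi|\le M\|q\|_V$ by \eqref{A2}. On compact subintervals of $(0,\infty)$, both $y$ and $q$ are continuous in $V$ and of class $H^1$ in $Y$. Hence $\psi\in H^1_{\mathrm{loc}}$, with $\dot\psi=\langle\dot q,Ny+B\rangle+\langle N^*q,\dot y\rangle$, and
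\begin{equation*}
t|\dot\psi|^2\le C\|\dot q\|_Y^2\big(t\|y\|_V^2+t\big)+C\|q\|_V^2\;t\|\dot y\|_Y^2.
\end{equation*}
Now \eqref{eq:bessel}, \eqref{eq:smooth}, and \eqref{eq:smoothq} give the bound for $\psi$. For the last assertion, we take $u^+=u$ and $g=y+Dh(y)^*\mu$, for which $\int_0^\infty(1+t)\|g\|_Y^2\dd t\le M$.
\end{proof}

\begin{proposition}\label{prop:dec}
Let $r\ge1$ and $m\ge1$. For all complex $y_0$, $v\in E_m$, and $w\in E_m^\perp$ with $\|y_0\|_Y\le r$, $|v|_*\le r$, and $\|w\|_{L^2}\le1$,
\begin{equation}\label{eq:dec}
\big|\Phi(y_0,v+w)-\Phi(y_0,v)-\Phi(0,w)\big|\le Mm^{-1/4}.
\end{equation}
\end{proposition}

\begin{proof}
Write $v=(u,z,\mu)$ and $w=(\tilde u,\tilde z,\tilde\mu)$. Set $u^+=u+\tilde u$, $T=m^{1/2}$, and
\begin{equation*}
y=S(y_0,v),\qquad\tilde y=S(0,w),\qquad y^+=S(y_0,v+w).
\end{equation*}
These three trajectories are bounded by $M$ in $W_\infty$. By Lemma \ref{lem:lag}, $\int_0^\infty t|v|^2\dd t\le r^2$. Since also $\|v\|_{L^2}\le r$, Lemma \ref{lem:weight} applies.

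\emph{Step 1:} early times. The difference $\eta=y^+-y$ satisfies $\eta(0)=0$ and
\begin{equation*}
\dot\eta-A_s\eta-u^+N\eta=(Ny+B)\tilde u+L\tilde z.
\end{equation*}
Let $g\in L^2(0,\infty;Y)$ have norm one and vanish on $(T,\infty)$, and let $q=q[u^+,g]$. We use \eqref{eq:dual}, then $w\in E_m^\perp$ together with \eqref{eq:proj}, and finally \eqref{eq:weight}:
\begin{equation*}
\Big|\int_0^T\langle g,\eta\rangle\dd t\Big|=\Big|\int_0^\infty\big(\tilde u\,\langle q,Ny+B\rangle+\tilde z\cdot L^*q\big)\dd t\Big|\le Mm^{-1/2}(1+T)^{1/2}.
\end{equation*}
The same argument with $y_0=0$ and $v=0$ applies to $\tilde y$. Therefore,
\begin{equation}\label{eq:early}
\|y^+-y\|_{L^2(0,T;Y)}+\|\tilde y\|_{L^2(0,T;Y)}\le Mm^{-1/4}.
\end{equation}

\emph{Step 2:} late times. The trajectories are bounded by $M$ in $L^2(0,\infty;Y)$. Hence there is $\tau\in[T/2,T]$ with $\|y(\tau)\|_Y^2+\|\tilde y(\tau)\|_Y^2+\|y^+(\tau)\|_Y^2\le M/T$. Moreover, $\int_\tau^\infty|v|^2\dd t\le2r^2/T$. The difference $\eta=y^+-\tilde y$ satisfies
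\begin{equation*}
\dot\eta-A_s\eta-u^+N\eta=(N\tilde y+B)u+Lz.
\end{equation*}
Applying \eqref{eq:lin0} on $(\tau,\infty)$ to $\eta$ and to $y$, we find
\begin{equation}\label{eq:late}
\|y^+-\tilde y\|_{L^2(\tau,\infty;Y)}+\|y\|_{L^2(\tau,\infty;Y)}+\|v\|_{L^2(\tau,\infty)}\le Mm^{-1/4}.
\end{equation}

\emph{Step 3:} conclusion. The terms containing $\Sigma$ cancel in \eqref{eq:dec}, because $\int_0^\infty v\cdot\Sigma w\dd t=0$. With $\ell_0(y,\mu)=\frac12\langle y,y\rangle+\mu\cdot h(y)$ and $\mu^+=\mu+\tilde\mu$, the quantity to be estimated equals
\begin{align*}
&\int_0^\tau\Big(\big[\ell_0(y^+,\mu^+)-\ell_0(y,\mu^+)\big]-\ell_0(\tilde y,\tilde\mu)\Big)\dd t+\int_0^\infty\tilde\mu\cdot h(y)\dd t\\
&\qquad+\int_\tau^\infty\Big(\big[\ell_0(y^+,\mu^+)-\ell_0(\tilde y,\mu^+)\big]+\mu\cdot h(\tilde y)-\ell_0(y,\mu^+)\Big)\dd t.
\end{align*}
We have $\ell_0(0,\cdot)=0$, and for $\|y_1\|_Y,\|y_2\|_Y\le M$ and any $\mu_1$,
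\begin{equation*}
|\ell_0(y_1,\mu_1)-\ell_0(y_2,\mu_1)|\le M\big(\|y_1\|_Y+\|y_2\|_Y+|\mu_1|\big)\|y_1-y_2\|_Y.
\end{equation*}
By the Cauchy-Schwarz inequality, \eqref{eq:early}, and \eqref{eq:late}, the first and third integrals are at most $Mm^{-1/4}$ in modulus. The second one is at most $m^{-1/2}|h(y)|_*\le Mm^{-1/2}$.
\end{proof}

The high modes thus behave almost as if the system were at rest. The next lemma shows that the problem at rest is nondegenerate on $E_m^\perp$, uniformly in $m$. Let $\mQ$ be the Hessian of $\Phi(0,\cdot)$ at $0$, viewed as an operator on $L^2(0,\infty;U)$, and let $\mQ_m=P_m^\perp\mQ|_{E_m^\perp}$.

\begin{lemma}\label{lem:hess}
The operators $\mQ$ and $\mQ_m$ are invertible, and $\|\mQ_m^{-1}\|=\|\mQ^{-1}\|=:\beta$ for all $m$.
\end{lemma}

\begin{proof}
It suffices to consider real spaces. With $(\mS v)(t)=\int_0^te^{A_s(t-\tau)}(Bu+Lz)(\tau)\dd\tau$, which does not depend on $\mu$, we have
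\begin{equation}\label{eq:Q}
\langle\mQ v,v\rangle_{L^2}=\|\mS v\|_{L^2}^2+\alpha\|u\|_{L^2}^2+2\langle\mu,H\mS v-z\rangle_{L^2}.
\end{equation}
By Brezzi's theorem \cite{Bre}, such a saddle-point operator is invertible if the constraint operator $(u,z)\mapsto H\mS v-z$ is onto and the form $\|\mS v\|^2+\alpha\|u\|^2$ is coercive on its kernel. Coercivity is clear, since $z=H\mS v$ on the kernel. Given $g\in L^2(0,\infty;\R^d)$, let $\eta$ solve $\dot\eta=(A+BF)\eta-Lg$, $\eta(0)=0$. By \eqref{A4}, $u=F\eta$ and $z=H\eta-g$ lie in $L^2$. They satisfy $\mS v=\eta$ and $H\mS v-z=g$, which proves surjectivity.

Let $\Theta$ be defined by $\Theta e_j=e_{j+m}$. It acts isometrically on $L^2$-functions with values in any Hilbert space, with range $E_m^\perp$. On Laplace transforms, it is the multiplication by the scalar function $(\frac{s-1}{s+1})^m$. It therefore commutes with $H$ and with the convolution operator $\mS$. By \eqref{eq:Q}, $\langle\mQ\Theta v,\Theta v\rangle_{L^2}=\langle\mQ v,v\rangle_{L^2}$. Hence $\mQ_m$ is unitarily equivalent to $\mQ$.
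\end{proof}

\subsection{Elimination of the high modes}

We fix $\delta\in(0,\frac12]$ such that $\|D_v^2\Phi(0,w)-\mQ\|\le\frac1{4\beta}$ for all complex $w$ with $\|w\|_{L^2}\le\delta$. This number is independent of $m$ and $r$.

\begin{proposition}\label{prop:elim}
There is $c_0>0$, depending only on the data, such that the following holds for $r\ge1$ and $m\ge\omega(r)^{c_0}$. For every complex $x=(y_0,\xi)$ with $\|x\|_*<r$, there is a unique $w=w(x)\in E_m^\perp$ with
\begin{equation}\label{eq:w}
P_m^\perp\nabla_v\Phi(y_0,v_\xi+w)=0,\qquad\|w\|_{L^2}\le\delta.
\end{equation}
The map $w$ is holomorphic and real for real $x$. It satisfies $w(0)=0$ and $\|w(x)\|_{L^2}\le Mm^{-1/2}$.
\end{proposition}

\begin{proof}
The solutions to the equation in \eqref{eq:w} are the fixed points of
\begin{equation*}
\mathcal Z_x(w)=w-\mQ_m^{-1}P_m^\perp\nabla_v\Phi(y_0,v_\xi+w).
\end{equation*}
The function of $w\in E_m^\perp$ estimated in \eqref{eq:dec} is holomorphic. By Cauchy's estimates, its second derivative has norm at most $Mm^{-1/4}$ for $\|w\|_{L^2}\le\frac12$. By the choice of $\delta$,
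\begin{equation*}
\|D\mathcal Z_x(w)\|\le\tfrac14+Mm^{-1/4}\qquad\text{for }\|w\|_{L^2}\le\delta.
\end{equation*}
Since $\Sigma v_\xi\in E_m$, formulas \eqref{eq:grad} and \eqref{eq:proj} and Lemma \ref{lem:weight} give $\|\mathcal Z_x(0)\|_{L^2}\le Mm^{-1/2}$. As $\omega(r)\ge2$, we can choose $c_0$ such that these two bounds are at most $\frac12$ and $\frac\delta2$ for $m\ge\omega(r)^{c_0}$. Then $\mathcal Z_x$ is a contraction of the closed ball of radius $\delta$, and its fixed point has norm at most $2\|\mathcal Z_x(0)\|_{L^2}$. The iterates starting at $0$ are holomorphic in $x$, real for real $x$, zero for $x=0$, and converge uniformly.
\end{proof}

From now on, $m\ge\omega(1)^{c_0}$. We define $r_m\ge1$ by $\omega(r_m)^{c_0}=m$. Thus
\begin{equation}\label{eq:rm}
r_m\sim\frac1{n_N}\Big(\frac{\log m}{c_0}\Big)^{1/2}\quad\text{as $m\to\infty$, if }N\ne0,\qquad r_m=\tfrac12m^{1/c_0}\quad\text{if }N=0.
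\end{equation}
On the complex ball $\Omega_m=\{\|x\|_*<r_m\}$, we set
\begin{equation}\label{eq:W}
\hat v=v_\xi+w(x),\qquad\mW(x):=\Phi(y_0,\hat v).
\end{equation}
The \emph{extremal issued from} $x$ consists of $\hat v=(\hat u,\hat z,\hat\mu)$, of $\hat y=S(y_0,\hat v)$, of the adjoint state $\hat q$, and of $\hat x=(\hat y,\hat\xi)$, where $\hat\xi$ is obtained from $\hat v$ by \eqref{eq:moments}. Note that $\hat x(0)=x$. The map $x\mapsto(\hat v,\hat x)\in L^2\times W_\infty$ is holomorphic and vanishes at $0$.

By \eqref{eq:w}, the derivative of $w$ does not contribute to $D\mW$, and $\nabla_v\Phi(y_0,\hat v)$ belongs to $E_m$. Therefore,
\begin{equation}\label{eq:env}
\nabla_y\mW(x)=\hat q(0),\qquad\nabla_v\Phi(y_0,\hat v)=\Sigma\hat v+G(\hat y,\hat q)=\be^\top\nabla_\xi\mW(x).
\end{equation}
The last component of the second identity is $h(\hat y)-\hat z=\be^\top\nabla_\mu\mW(x)$. In particular,
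\begin{equation}\label{eq:defect}
\|h(\hat y)-\hat z\|_{L^2}=|\nabla_\mu\mW(x)|.
\end{equation}
We define $\Gamma$ and $\bv$ from the function \eqref{eq:W} by the formulas in \eqref{eq:HJ} and \eqref{eq:fb}.

\begin{lemma}\label{lem:flow}
The maps $\mW$ and $\Gamma$ are holomorphic on $\Omega_m$. There is $c_1\ge1$, depending only on the data, such that for $1\le r\le r_m$ and $\|x\|_*<r$,
\begin{equation}\label{eq:bounds}
|\mW(x)|+|\Gamma(x)|+\|\hat v\|_{L^2}+\|\hat y\|_{W_\infty}+\sup_{s\ge0}\|\hat x(s)\|_*\le\omega(r)^{c_1}.
\end{equation}
For every $x\in\Omega_m$ and every $s\ge0$ such that $\hat x(s)\in\Omega_m$,
\begin{equation}\label{eq:flow}
\hat v(s)=\bv(\hat x(s)),\quad\nabla\mW(\hat x(s))=\big(\hat q(s),e^{-\Lambda^\top s}\nabla_\xi\mW(x)\big),\quad\mW(\hat x(s))=\int_s^\infty\ell(\hat y,\hat v)\dd t.
\end{equation}
\end{lemma}

\begin{proof}
Since $\|\hat v\|_{L^2}\le2r$, Lemma \ref{lem:Phi} bounds $\mW(x)$, $\hat y$, and $\|\hat q(0)\|_V$ by $M$. The map $\nabla_y\mW$ is holomorphic into $Y$ and bounded in $V$. Testing with the dense subspace $Y$ of $V^*$ shows that it is holomorphic into $V$. Hence $\Gamma$ is holomorphic. By \eqref{eq:env}, $\hat v$ is continuous on $[0,\infty)$, and evaluation at $t=0$ gives $\hat v(0)=\bv(x)$.

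Next, we have $v_{\hat\xi(s)}=P_m\sigma_s\hat v=\sigma_sv_\xi+P_m\sigma_sw(x)$. Lemma \ref{lem:lag}, \eqref{eq:proj}, and Proposition \ref{prop:elim} yield
\begin{equation*}
|\hat\xi(s)|_*\le|\xi|_*+(2m)^{1/2}\|w(x)\|_{L^2}\le M.
\end{equation*}

To bound $\Gamma$, we prove \eqref{eq:flow} first. By \eqref{eq:shift} and \eqref{eq:env},
\begin{equation*}
\nabla_v\Phi(\hat y(s),\sigma_s\hat v)=\be^\top e^{-\Lambda^\top s}\nabla_\xi\mW(x)\in E_m.
\end{equation*}
Moreover, $\|P_m^\perp\sigma_s\hat v\|_{L^2}=\|P_m^\perp\sigma_sw(x)\|_{L^2}\le\delta$. By the uniqueness in Proposition \ref{prop:elim}, the extremal issued from $\hat x(s)$ is the shift of the one issued from $x$. This gives \eqref{eq:flow}.

Finally, $|G(y_0,\hat q(0))|\le M$ and $|\nabla_\xi\mW(x)|=\|\Sigma\hat v+G(\hat y,\hat q)\|_{L^2}\le M$. As $|b|=\sqrt{2m}$, the Euclidean length of $\Gamma(x)$ is at most $M\sqrt m$. Accordingly, in \eqref{eq:bounds} and in \eqref{eq:cauchy} below, \emph{the values of $\Gamma$ and $\Gamma_k$ are measured by their Euclidean length divided by $\sqrt m$}. This factor plays no role later, where $\Gamma$ is only estimated for fixed $m$.
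\end{proof}

\subsection{Radius of convergence}

We write $\Pi_\xi x=\Pi_{\xi y}y+\Pi_{\xi\xi}\xi$ for the $\xi$-component of $\Pi x$.

\begin{theorem}\label{thm:radius}
Let \eqref{A1}--\eqref{A5} hold and let $m\ge\omega(1)^{c_0}$. The Riccati equation \eqref{eq:ric} has a unique stabilizing solution $\Pi$, and the Lyapunov equations \eqref{eq:lyap} have unique bounded solutions $T_3,T_4,\dots$ The series $\sum_kT_k$ and $\sum_k\Gamma_k$ converge to $\mW$ and $\Gamma$ on the ball $\Omega_m$, whose radius \eqref{eq:rm} tends to infinity with $m$. More precisely, with the normalization of $\Gamma_k$ just introduced,
\begin{equation}\label{eq:cauchy}
|T_k(x)|,\ |\Gamma_k(x)|\le\omega(r)^{c_1}\big(\|x\|_*/r\big)^k\qquad\text{for all }x\in X,\ 1\le r\le r_m.
\end{equation}
The function $\mW$ solves \eqref{eq:HJ} at all real $x\in\Omega_m\cap\mD(\bA)$. Finally, $\Pi_{\xi\xi}$ is invertible and
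\begin{equation}\label{eq:inter}
\Pi_\xi\,e^{\bA_\Pi t}=e^{-\Lambda^\top t}\,\Pi_\xi\qquad\text{for all }t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:W} and \eqref{eq:env}, $\mW(0)=0$ and $D\mW(0)=0$. Let $T_k$ and $\Gamma_k$ be the homogeneous Taylor terms of $\mW$ and $\Gamma$ at $0$, and let $\Pi$ be the Hessian of $\mW$ at $0$. Convergence and \eqref{eq:cauchy} follow from Lemma \ref{lem:flow} and Cauchy's estimates. We have to show that these terms are the ones determined by \eqref{eq:ric} and \eqref{eq:lyap}.

\emph{Step 1:} the Hamilton-Jacobi equation. Let $x\in\mD(\bA)$ be real and so small that $\hat x(s)\in\Omega_m$ for all $s$. Then $\hat y\in W^1_\infty$ by \eqref{eq:lin1}. Differentiating the last identity in \eqref{eq:flow}, we obtain for almost every $s$
\begin{equation*}
0=D\mW(\hat x)\dot{\hat x}+\ell(\hat y,\hat v)=\langle\hat q,A_s\hat y\rangle+\nabla_\xi\mW(\hat x)\cdot\Lambda\hat\xi+\tfrac12\|\hat y\|_Y^2+\hat v\cdot\Gamma(\hat x)+\tfrac12\hat v\cdot\Sigma\hat v.
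\end{equation*}
The right-hand side is continuous in $s$, because $\hat y$ and $\hat q$ are continuous in $V$. At $s=0$, where $\hat v=-\Sigma^{-1}\Gamma(x)$, this is \eqref{eq:HJ}. By analyticity along rays, \eqref{eq:HJ} holds at all real $x\in\Omega_m\cap\mD(\bA)$. Its homogeneous parts are \eqref{eq:ric} and \eqref{eq:lyap}.

\emph{Step 2:} linearization. For $x\in X$, let $(v^1,x^1)\in L^2\times W_\infty$ be the derivative at $\varepsilon=0$ of the pair $(\hat v,\hat x)$ issued from $\varepsilon x$. Then $\dot x^1=\bA x^1+\bB v^1$ and $x^1(0)=x$. Differentiating \eqref{eq:flow} gives
\begin{equation*}
v^1(s)=-\Sigma^{-1}\Gamma_1(x^1(s)),\qquad\Pi_\xi x^1(s)=e^{-\Lambda^\top s}\Pi_\xi x.
\end{equation*}
Thus $x^1(s)=e^{\bA_\Pi s}x$, and \eqref{eq:inter} holds. All orbits of this semigroup are square integrable, so it is exponentially stable by Datko's theorem \cite[Lemma 5.1.2]{CZ}. Now let $x=(0,\xi)$ with $\Pi_{\xi\xi}\xi=0$. Differentiating \eqref{eq:env} gives $\mQ v^1=\be^\top\Pi_{\xi\xi}\xi=0$. Hence $v^1=0$ and $v_\xi=P_mv^1=0$. This shows that $\Pi_{\xi\xi}$ is invertible.

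\emph{Step 3:} uniqueness. Let $\tilde\Pi$ be another stabilizing solution and let $\Delta=\Pi-\tilde\Pi$. Subtracting the polarized Riccati equations, we get $\langle\bA_\Pi x,\Delta\tilde x\rangle+\langle\Delta x,\bA_{\tilde\Pi}\tilde x\rangle=0$ for $x,\tilde x\in\mD(\bA)$. The function $\langle\Delta e^{\bA_\Pi t}x,e^{\bA_{\tilde\Pi}t}\tilde x\rangle$ is therefore constant. It tends to $0$, so that $\Delta=0$. Similarly, the difference of two bounded solutions to \eqref{eq:lyap} with the same right-hand side is constant along $e^{\bA_\Pi t}x$ for $x\in\mD(\bA)$. It thus vanishes on $\mD(\bA)$, and on $X$ by density. Induction on $k$ completes the proof.
\end{proof}

\section{Well-posedness of the closed-loop system}\label{sec:loop}

For $p\ge2$, we define
\begin{equation*}
\mW_p=\sum_{k=2}^pT_k,\qquad\bv_p=(\bu_p,\bz_p,\boldsymbol\mu_p)=-\Sigma^{-1}\sum_{k=1}^{p-1}\Gamma_k,\qquad Z=\Pi_{\xi\xi}^{-1}\Pi_{\xi y}L.
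\end{equation*}
These objects are computed from $T_2,\dots,T_p$ alone. By \eqref{eq:cauchy}, $\bv_p$ is a continuous polynomial on $X$. We connect the original system \eqref{eq:state}, perturbed by a disturbance $g\in L^2(0,\infty;V^*)$, to a controller with state $\xi\in U^m$:
\begin{equation}\label{eq:cl}
\begin{aligned}
\dot y&=Ay+Lf(Hy)+(Ny+B)\,\bu_p(y,\xi)+g,\\
\dot\xi&=\Lambda\xi-b\,\bv_p(y,\xi)-Z\big(h(y)-\bz_p(y,\xi)\big).
\end{aligned}
\end{equation}
The controller has dimension $m(1+2d)$ for every $p$. The term containing $Z$ compensates for the fact that the artificial input $z$ is not available in the original system. It is absent for $d=0$.

\begin{theorem}\label{thm:loop}
Let \eqref{A1}--\eqref{A5} hold, let $r_0\ge1$ and $\theta\in(0,1)$, and set $\rho=\omega(2r_0)^{c_1}$. Fix $m$ so large that
\begin{equation}\label{eq:mlarge}
r_m\ge2(\rho+2)/\theta.
\end{equation}
There are $p_0$, $\varepsilon_1>0$, and $C>0$ with the following property. Let $p\ge p_0$ and $\|g\|_{L^2(0,\infty;V^*)}\le\varepsilon_1$, and let $x_0\in X$ satisfy $\|x_0\|_*<2r_0$ and $|\nabla_\mu\mW_p(x_0)|\le\theta^p$. Then \eqref{eq:cl} has a unique solution $x=(y,\xi)$ with $x(0)=x_0$. It lies in $W_\infty$, and in particular it tends to $0$. If $u=\bu_p(x(\cdot))$ and if $(\hat v,\hat x)$ is the extremal issued from $x_0$, then
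\begin{align}
\|x-\hat x\|_{W_\infty}+\|u-\hat u\|_{L^2}&\le C\big(\theta^p+\|g\|_{L^2(0,\infty;V^*)}\big),\label{eq:track}\\
\Big|\tfrac12\|y\|_{L^2(0,\infty;Y)}^2+\tfrac\alpha2\|u\|_{L^2}^2-\mW_p(x_0)\Big|&\le C\big(\theta^p+\|g\|_{L^2(0,\infty;V^*)}\big).\label{eq:cost}
\end{align}
\end{theorem}

\begin{proof}
In this proof, constants may depend on $m$, $r_0$, and $\theta$, but not on $p$, $x_0$, or $g$.

\emph{Step 1:} truncation errors. By \eqref{eq:cauchy} with $r=r_m$ and by \eqref{eq:mlarge}, $\mW-\mW_p$ and $\bv-\bv_p$ are bounded by $C(\theta/2)^p$ on the complex ball of radius $\rho+2$. Cauchy's estimates give
\begin{equation}\label{eq:trunc}
\|D^i(\mW-\mW_p)(x)\|+\|D^i(\bv-\bv_p)(x)\|\le C(\theta/2)^p\qquad\text{for }\|x\|_*\le\rho+1,\ i=0,1,2.
\end{equation}
In particular, $|\bv(x)-\bv_p(x)|\le C\theta^p\|x\|_*$ on this ball.

\emph{Step 2:} the linear part. Let $\bL z=(Lz,-Zz)\in X$. System \eqref{eq:cl} can be written as
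\begin{equation}\label{eq:cl2}
\dot x=\bA x+\bB\bv_p(x)+\big(\bu_p(x)Ny,0\big)+\bL\big(h(y)-\bz_p(x)\big)+(g,0)=:\mA x+\mN_p(x)+(g,0),
\end{equation}
where $\mA$ is linear and $\mN_p$ is a polynomial map from $X$ to $V^*\times U^m$ without terms of degree less than two. By \eqref{eq:trunc}, $D^2\mN_p$ is bounded on the ball of radius $\rho+1$, uniformly in $p$. By \eqref{eq:fb},
\begin{equation*}
\mA x=\bA_\Pi x+\bL\,(b^\top\Pi_\xi x)_\mu,
\end{equation*}
where the subscript denotes the $\mu$-component. The choice of $Z$ means that $\Pi_\xi\bL=0$. For $x(t)=e^{\mA t}x(0)$, we have
\begin{equation*}
x(t)=e^{\bA_\Pi t}x(0)+\int_0^te^{\bA_\Pi(t-s)}\bL\,(b^\top\Pi_\xi x(s))_\mu\dd s.
\end{equation*}
Applying $\Pi_\xi$ and using \eqref{eq:inter}, we find $\Pi_\xi x(t)=e^{-\Lambda^\top t}\Pi_\xi x(0)$, which decays exponentially. Inserting this into the integral shows that $e^{\mA t}$ is exponentially stable.

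\emph{Step 3:} the extremal is an approximate solution. By \eqref{eq:bounds} with $r=2r_0$, we have $\|\hat x(s)\|_*\le\rho<r_m$ for all $s$. By \eqref{eq:bounds} and \eqref{eq:moments}, $\|\hat x\|_{W_\infty}\le C$. Hence \eqref{eq:flow} holds for all $s$, and
\begin{equation*}
\dot{\hat x}=\bA\hat x+\bB\bv(\hat x)+\big(\bu(\hat x)N\hat y,0\big).
\end{equation*}
By \eqref{eq:defect}, \eqref{eq:trunc}, and the assumption on $x_0$,
\begin{equation}\label{eq:smalldef}
\|h(\hat y)-\bz(\hat x)\|_{L^2}=|\nabla_\mu\mW(x_0)|\le C\theta^p.
\end{equation}
Step 1 also gives $\|\bv(\hat x)-\bv_p(\hat x)\|_{L^2}\le C\theta^p$. Comparing with \eqref{eq:cl2}, we obtain
\begin{equation*}
\|\mA\hat x+\mN_p(\hat x)-\dot{\hat x}\|_{L^2(0,\infty;V^*\times U^m)}\le C\theta^p.
\end{equation*}

\emph{Step 4:} conclusion. For $p_0$ large and $\varepsilon_1$ small, Lemma \ref{lem:pert}, applied with the norm $\|\cdot\|_*$, provides a solution $x$ which stays in the ball of radius $\rho+1$ and obeys the bound in \eqref{eq:track}. The difference of two solutions in $W(0,T)$ solves a linear equation as in Lemma \ref{lem:lin}, with bounded $K$ and zero data. The solution is therefore unique. The bound for $u-\hat u$ follows from Step 1, since the maps $\bu_p$ are uniformly Lipschitz continuous on that ball. Finally,
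\begin{equation*}
\mW(x_0)=\tfrac12\|\hat y\|_{L^2(0,\infty;Y)}^2+\tfrac\alpha2\|\hat u\|_{L^2}^2+\int_0^\infty\hat\mu\cdot\big(h(\hat y)-\hat z\big)\dd t.
\end{equation*}
Together with \eqref{eq:track}, \eqref{eq:trunc}, and \eqref{eq:smalldef}, this proves \eqref{eq:cost}.
\end{proof}

\section{Properties of the optimal controls}\label{sec:opt}

It remains to show that the Laguerre coefficients of the optimal controls lie in a ball whose radius does not depend on $m$.

\begin{proposition}\label{prop:opt}
For every $R>0$ there is $r_0\ge\max(1,R)$ with the following property. If $y_0\in\mY_R$ and if $\bar u$ is a solution to \eqref{eq:P} with trajectory $\bar y$, then there is $\bar\mu\in L^2(0,\infty;\R^d)$ such that $\bar v=(\bar u,h(\bar y),\bar\mu)$ satisfies
\begin{equation*}
\nabla_v\Phi(y_0,\bar v)=0\qquad\text{and}\qquad|\bar v|_*\le r_0.
\end{equation*}
\end{proposition}

\begin{proof}
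Constants depend only on $R$ and the data. By Lemma \ref{lem:exist}, $\|\bar y\|_{W_\infty}+\|\bar u\|_{L^2}\le C$.

\emph{Step 1:} the multiplier. For $(u,z)\in L^2$, let $y$ be the solution to \eqref{eq:relaxed}. The pair $(\bar u,h(\bar y))$ minimizes $j(u,z)=\frac12\|y\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2$ under the constraint $\mC(u,z):=h(y)-z=0$ in $L^2(0,\infty;\R^d)$. Given $g$ in this space, let $\eta$ solve
\begin{equation*}
\dot\eta=(A+BF)\eta+\big[\bar uN\eta+(F\eta)N\bar y+LDf(H\bar y)H\eta\big]-Lg,\qquad\eta(0)=0.
\end{equation*}
The norm in $\mL(Y,V^*)$ of the operator in brackets is at most $C(|\bar u|+\|\bar y\|_Y)$. Thus \eqref{eq:lin0} gives $\|\eta\|_{W_\infty}\le C\|g\|_{L^2}$. Set $\delta u=F\eta$ and $\delta z=Dh(\bar y)\eta-g$. Then $\eta$ is the derivative of the state in the direction $(\delta u,\delta z)$, and $D\mC(\delta u,\delta z)=g$. Hence $D\mC$ is onto. By the Lagrange multiplier rule, there is a unique $\bar\mu$ with $\nabla_v\Phi(y_0,\bar v)=0$. The choice $g=\bar\mu$ yields
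\begin{equation*}
\|\bar\mu\|_{L^2}^2=-Dj(\delta u,\delta z)\le C\,\mV(y_0)^{1/2}\|\bar\mu\|_{L^2}.
\end{equation*}
Since $|h(\bar y)|\le C\|\bar y\|_Y$, we conclude that $\|\bar v\|_{L^2}^2\le C\mV(y_0)$.

\emph{Step 2:} decay. For $s\ge0$, the control $\sigma_s\bar u$ is optimal for the initial state $\bar y(s)$, and the shifted pair obeys the same bounds as $(\bar y,\bar u)$. By \eqref{eq:shift}, its multiplier is $\sigma_s\bar\mu$. Step 1 therefore gives $\int_s^\infty|\bar v|^2\dd t\le C\mV(\bar y(s))$.

Lemma \ref{lem:pert}, with $\hat x=0$, $\mA=A+BF$, and $\mN(y)=(Fy)Ny+Lf(Hy)$, shows that the feedback $u=Fy$ has cost at most $C\|y_1\|_Y^2$ for all initial states $y_1$ in a neighborhood of $0$. As $\mV(\bar y(s))\le R$, it follows that $\mV(\bar y(s))\le C\|\bar y(s)\|_Y^2$ for all $s$, whether or not $\bar y(s)$ lies in this neighborhood. Integration in $s$ gives
\begin{equation*}
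\int_0^\infty t|\bar v|^2\dd t\le C\int_0^\infty\|\bar y(s)\|_Y^2\dd s\le C.
\end{equation*}

\emph{Step 3:} regularity. Lemma \ref{lem:weight} now applies to $(y_0,\bar v)$, with $r$ depending only on $R$ and the data. By \eqref{eq:grad}, $\bar v=-\Sigma^{-1}G(\bar y,\bar q)$, where $\bar q$ is the adjoint state. Hence $|\bar v|_*\le C$.
\end{proof}

\section{Representation of the value function and error estimates}\label{sec:error}

We can now prove the two main results. The first one recovers $\mV$ from the series of Theorem \ref{thm:radius}.

\begin{theorem}\label{thm:rep}
Let \eqref{A1}--\eqref{A5} hold, let $R>0$, and let $r_0$ be given by Proposition \ref{prop:opt}. Let $m$ be so large that $r_m\ge2r_0$ and $m\ge(r_0/\delta)^2$. Then, for all $y_0\in\mY_R$,
\begin{equation}\label{eq:rep}
\mV(y_0)=\min\big\{\mW(y_0,\xi):\ \xi\in U^m,\ |\xi|_*\le r_0,\ \nabla_\mu\mW(y_0,\xi)=0\big\}.
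\end{equation}
The solutions to \eqref{eq:P} are exactly the controls $\hat u$ of the extremals issued from the points $(y_0,\xi)$, where $\xi$ is a minimizer. In the stable bilinear case with $d=0$, there is no equality constraint.
\end{theorem}

\begin{proof}
If $|\xi|_*\le r_0$, then $\|(y_0,\xi)\|_*<2r_0$, so that $(y_0,\xi)\in\Omega_m$. If moreover $\nabla_\mu\mW(y_0,\xi)=0$, then $\hat z=h(\hat y)$ by \eqref{eq:defect}. Thus $\hat y$ solves \eqref{eq:state} with the control $\hat u$, and
\begin{equation}\label{eq:lower}
\mW(y_0,\xi)=\mJ(\hat u,y_0)\ge\mV(y_0).
\end{equation}
Conversely, let $\bar u$ be an optimal control, which exists by Lemma \ref{lem:exist}. Let $\bar v$ be given by Proposition \ref{prop:opt}, and define $\bar\xi$ by $v_{\bar\xi}=P_m\bar v$. Then $|\bar\xi|_*\le r_0$. By \eqref{eq:proj}, $\|P_m^\perp\bar v\|_{L^2}\le r_0m^{-1/2}\le\delta$. Since $\nabla_v\Phi(y_0,\bar v)=0$, the uniqueness in Proposition \ref{prop:elim} implies that $P_m^\perp\bar v=w(y_0,\bar\xi)$. The extremal issued from $(y_0,\bar\xi)$ is therefore $\bar v$. It follows that $\mW(y_0,\bar\xi)=\mV(y_0)$ and, by \eqref{eq:env}, that $\nabla_\xi\mW(y_0,\bar\xi)=0$. This proves \eqref{eq:rep} and shows that every optimal control comes from a minimizer. By \eqref{eq:lower}, every minimizer yields an optimal control.
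\end{proof}

The initial state of the controller is obtained from the polynomial counterpart of \eqref{eq:rep}:
\begin{equation}\label{eq:Pp}\tag{$P_p$}
\mV_{m,p}(y_0):=\min\big\{\mW_p(y_0,\xi):\ \xi\in U^m,\ |\xi|_*\le r_0,\ |\nabla_\mu\mW_p(y_0,\xi)|\le\theta^p\big\}.
\end{equation}
This problem has $m(1+2d)$ unknowns, for every $p$. It is solved once, at time $0$.

\begin{theorem}\label{thm:error}
Let \eqref{A1}--\eqref{A5} hold, let $R>0$ and $\theta\in(0,1)$, and let $r_0$ be given by Proposition \ref{prop:opt}. Fix any $m\ge(r_0/\delta)^2$ satisfying \eqref{eq:mlarge}. There are $p_0$ and $C>0$ such that the following holds for all $p\ge p_0$ and all $y_0\in\mY_R$. Problem \eqref{eq:Pp} has a solution. For any solution $\xi^p$, the closed-loop system \eqref{eq:cl} with $g=0$ and initial state $(y_0,\xi^p)$ has a unique solution, which lies in $W_\infty$. If $u_p$ is the control it generates, then
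\begin{equation}\label{eq:main}
|\mV(y_0)-\mV_{m,p}(y_0)|\le C\theta^p\qquad\text{and}\qquad\mJ(u_p,y_0)\le\mV(y_0)+C\theta^p.
\end{equation}
\end{theorem}

\begin{proof}
Condition \eqref{eq:mlarge} implies $r_m\ge2r_0$. Let $\bar\xi$ be a minimizer in \eqref{eq:rep}. By \eqref{eq:trunc}, $|\nabla_\mu\mW_p(y_0,\bar\xi)|\le C(\theta/2)^p\le\theta^p$ for $p\ge p_0$, with $p_0$ independent of $y_0$. The feasible set of \eqref{eq:Pp} is thus compact and contains $\bar\xi$. Hence \eqref{eq:Pp} has a solution, and
\begin{equation*}
\mV_{m,p}(y_0)\le\mW_p(y_0,\bar\xi)\le\mV(y_0)+C\theta^p.
\end{equation*}
After increasing $p_0$, Theorem \ref{thm:loop} applies to $x_0=(y_0,\xi^p)$. The first component of the closed-loop trajectory solves \eqref{eq:state} with the control $u_p$. By \eqref{eq:cost},
\begin{equation*}
\mV(y_0)\le\mJ(u_p,y_0)\le\mW_p(y_0,\xi^p)+C\theta^p=\mV_{m,p}(y_0)+C\theta^p.
\end{equation*}
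The two chains of inequalities give \eqref{eq:main}.
\end{proof}

The controls also converge geometrically, although optimal controls may be nonunique or degenerate. The rate is not claimed to be uniform in $y_0$.

\begin{corollary}\label{cor:controls}
In the situation of Theorem \ref{thm:error}, fix $y_0\in\mY_R$. There are $C,\gamma>0$, depending on $y_0$, such that for every $p\ge p_0$ and every choice of $\xi^p$, some solution $\bar u$ to \eqref{eq:P} satisfies $\|u_p-\bar u\|_{L^2}\le C\theta^{\gamma p}$.
\end{corollary}

\begin{proof}
The function $\varphi(\xi)=(\mW(y_0,\xi)-\mV(y_0))^2+|\nabla_\mu\mW(y_0,\xi)|^2$ is real analytic near the compact ball $\{|\xi|_*\le r_0\}$. Its zero set $\Xi$ in this ball is the set of minimizers in \eqref{eq:rep}. By the \L ojasiewicz inequality \cite[Theorem 6.4]{BM}, there are $C,\gamma'>0$ with $\operatorname{dist}(\xi,\Xi)\le C\varphi(\xi)^{\gamma'}$ on the ball. Estimates \eqref{eq:trunc} and \eqref{eq:main} and the constraint in \eqref{eq:Pp} give $\varphi(\xi^p)\le C\theta^{2p}$. The map $\xi\mapsto\hat u\in L^2$ is Lipschitz continuous on the ball and maps $\Xi$ to optimal controls. The claim now follows from \eqref{eq:track}, with $\gamma=\min(1,2\gamma')$.
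\end{proof}

\begin{remark}
An accuracy $\varepsilon$ on $\mY_R$ is reached with degree $p=\mathcal O(\log(1/\varepsilon))$. If $\dim Y=n<\infty$, the polynomials $\mW_p$ and $\bv_p$ then have $\mathcal O\big(\log(1/\varepsilon)^{n+m(1+2d)}\big)$ coefficients. The values of $m$ provided by our proofs are worst-case bounds and can be very large. Problem \eqref{eq:Pp} is in general nonconvex.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Stabilization of a Fokker-Planck equation}

Let $\Omega\subset\R^n$ be a bounded domain with smooth boundary and outer normal $\vec n$, and let $\tilde\nu>0$. Let $G_0$ and $G_1$ be smooth on $\bar\Omega$, with $\nabla G_1\cdot\vec n=0$ on $\partial\Omega$. The application treated in \cite{BKP} is
\begin{equation*}
\partial_t\varrho=\tilde\nu\Delta\varrho+\nabla\cdot(\varrho\nabla G_0)+u\,\nabla\cdot(\varrho\nabla G_1)\quad\text{in }\Omega,\qquad(\tilde\nu\nabla\varrho+\varrho\nabla G_0)\cdot\vec n=0\quad\text{on }\partial\Omega.
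\end{equation*}
Let $\varrho_\infty$ be the stationary probability density. The deviation $y=\varrho-\varrho_\infty$ solves \eqref{eq:state} with $f=0$, in the space $Y$ of functions in $L^2(\Omega)$ with zero mean. Here $V=H^1(\Omega)\cap Y$, $Ny=\nabla\cdot(y\nabla G_1)$, and $B=\nabla\cdot(\varrho_\infty\nabla G_1)$. It is verified in \cite[Section 8]{BKP} that \eqref{A1}--\eqref{A4} hold with $F=0$. We are thus in the stable bilinear case. There, $\mV(y_0)\le\mJ(0,y_0)\le C\|y_0\|_Y^2$, so that every ball of $Y$ is contained in one of the sets $\mY_R$. Theorems \ref{thm:rep} and \ref{thm:error} take the following form.

\begin{corollary}
For every $R>0$ and $\theta\in(0,1)$ there are $m$, $r_0$, $p_0$, and $C$ such that the following holds for all probability densities $\varrho_0$ for which $y_0=\varrho_0-\varrho_\infty$ satisfies $\|y_0\|_{L^2(\Omega)}\le R$. The value $\mV(y_0)$ is the minimum of $\mW(y_0,\cdot)$ on the ball $\{\xi\in\R^m:|\xi|_*\le r_0\}$. For $p\ge p_0$, the controller
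\begin{equation*}
u=\bu_p(\varrho-\varrho_\infty,\xi),\qquad\dot\xi=\Lambda\xi-bu,\qquad\xi(0)\in\operatorname*{arg\,min}_{|\xi|_*\le r_0}\mW_p(y_0,\xi),
\end{equation*}
drives $\varrho$ to $\varrho_\infty$ in $L^2(\Omega)$, with cost at most $\mV(y_0)+C\theta^p$.
\end{corollary}

\subsection{A value function with a kink}\label{sub:kink}

The following example shows that polynomials in $y$ alone cannot achieve the first estimate in \eqref{eq:main}. In $Y=\R^2$, consider the stable bilinear system
\begin{equation*}
\dot y_1=-y_1-y_2u,\qquad\dot y_2=-y_2+u,\qquad y(0)=y_0=(\varsigma,0).
\end{equation*}
Solving the first equation and using $y_2u=\frac12\frac{\mathrm d}{\mathrm dt}y_2^2+y_2^2$, we find
\begin{equation*}
\mJ(u,y_0)=\mJ(0,y_0)+\mJ(u,0)-\frac{3\varsigma}4\int_0^\infty e^{-t}y_2(t)^2\dd t,
\end{equation*}
where $y_2$ does not depend on $\varsigma$. For large $\varsigma$, the control $0$ is therefore not optimal. Let $\bar u\ne0$ be an optimal control. By the symmetry $(y_1,y_2,u)\mapsto(y_1,-y_2,-u)$, the control $-\bar u$ is optimal as well.

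Suppose that $\mV$ is differentiable at $y_0$. The functions $\mJ(\pm\bar u,\cdot)-\mV$ are minimal at $y_0$. By \eqref{eq:grad}, the adjoint states of $\bar u$ and $-\bar u$ then both start from $\nabla\mV(y_0)$. The two pairs $(y,q)$ solve the same polynomial differential equation, obtained by substituting $u=-\frac1\alpha\langle q,Ny+B\rangle$, with the same initial value. This forces $\bar u=-\bar u$, a contradiction.

Hence $\mV$ is not differentiable at $y_0$. If polynomials $\pi_p$ of degree at most $p$ satisfied $|\mV-\pi_p|\le C\theta^p$ on a square centered at $y_0$, Markov's inequality would give $|\nabla(\pi_{p+1}-\pi_p)|\le Cp^2\theta^p$ there, and $\mV$ would be of class $C^1$ on the square. No such polynomials exist, whereas Theorem \ref{thm:error} applies on every bounded set.

\section{Conclusions}

Under assumptions \eqref{A1}--\eqref{A5}, the power series method becomes semiglobal once finitely many unstable modes are appended to the system. One Riccati equation and the generalized Lyapunov equations at the steady state determine the value function and all optimal controls on a prescribed set $\mY_R$. Their solutions also provide dynamic polynomial feedback laws of fixed dimension, whose cost converges geometrically to the optimal one. We do not know the smallest admissible number of modes, nor whether the growth rates \eqref{eq:rm} are sharp. No numerical experiments have been carried out. Nonlinear drifts of infinite rank, as in the Navier-Stokes equations, are not covered and would be a natural next step.

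\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
Let first $K=0$. An exponentially stable analytic semigroup on a Hilbert space has maximal $L^2$-regularity on the half-line: for $g\in L^2(0,\infty;Y)$ and an initial value in $[\mD(\tilde A),Y]_{1/2}$, the solution lies in $L^2(0,\infty;\mD(\tilde A))\cap H^1(0,\infty;Y)$, is bounded and continuous in the interpolation space, and depends continuously on the data \cite[Part II, Chapter 1, Section 3]{Ben}. By \eqref{A3}, this gives \eqref{eq:lin1}, for $\tilde A$ and for $\tilde A^*$. For \eqref{eq:lin0}, we write $\eta=\eta_1+\eta_2$. The function $\eta_1$ solves the equation with the coercive operator $A-\lambda I$ and obeys the usual energy estimate. The function $\eta_2$ has zero initial value and source $(\tilde A-A+\lambda I)\eta_1\in L^2(I;Y)$, so that \eqref{eq:lin1} applies to it. Extending $g$ by zero, we see that a single constant $C_0\ge1$ works on all intervals.

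For general $K$, we split $I$ into at most $1+4C_0^2\|K\|^2$ intervals on each of which the relevant $L^2$-norm of $K$ is at most $1/(2C_0)$. On each of them, the contraction principle gives a unique solution, and the estimate holds with the constant $2C_0$. Concatenation yields \eqref{eq:lin0} and \eqref{eq:lin1}.

For the adjoint equation, let $q_T$ be the solution on $(0,T)$ with $q_T(T)=0$, extended by zero. After time reversal, \eqref{eq:lin1} for $A_s^*$ shows that $q_T$ satisfies \eqref{eq:adj}. For $T'>T$, the difference $q_{T'}-q_T$ corresponds to the source $g\mathbf 1_{(T,T')}$. Hence $q_T$ converges in $W^1_\infty$ to a solution satisfying \eqref{eq:adj}. If $q\in W^1_\infty$ solves the homogeneous equation, then $\|q\|_{W^1(0,T)}\le C\|q(T)\|_V$ with $C$ independent of $T$. Since $\liminf_{T\to\infty}\|q(T)\|_V=0$, we get $q=0$. For complex data, the case $K=0$ follows by separating real and imaginary parts, and the rest of the proof is unchanged.
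\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pert}]
The operator $\operatorname{diag}(A,0)$ satisfies \eqref{A1} and \eqref{A3} on $X$, so that Lemma \ref{lem:lin} is available. The equation for $\eta=x-\hat x$ is
\begin{equation*}
\dot\eta=\big(\mA+D\mN(\hat x)\big)\eta+\mathcal E(\eta)+\tilde g,\qquad\eta(0)=x_0-\hat x(0),
\end{equation*}
where $\tilde g=\mA\hat x+\mN(\hat x)+g-\dot{\hat x}$ and $\mathcal E(\eta)=\mN(\hat x+\eta)-\mN(\hat x)-D\mN(\hat x)\eta$. We have $\|D\mN(\hat x(t))\|\le\kappa\|\hat x(t)\|_X$. By \eqref{eq:lin0}, the solution operator of the linear part is thus bounded by a constant $C_1$ depending only on $\kappa$, $\mA$, and the spaces. For $\eta_1,\eta_2$ in the unit ball of $W_\infty$,
\begin{equation*}
\|\mathcal E(\eta_1)-\mathcal E(\eta_2)\|_{L^2(0,\infty;V^*\times\R^n)}\le C\kappa\big(\|\eta_1\|_{W_\infty}+\|\eta_2\|_{W_\infty}\big)\|\eta_1-\eta_2\|_{W_\infty}.
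\end{equation*}
For small $\varepsilon_0$, the contraction principle applies in the ball of radius $2C_1\varepsilon\le1$ of $W_\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
Let $\|y_0\|_Y\le R$ and $\mJ(u,y_0)\le R+1$. Testing \eqref{eq:state} with $y$ and using \eqref{A1}, \eqref{A2}, \eqref{A5}, and Young's inequality, we obtain
\begin{equation*}
\frac{\mathrm d}{\mathrm dt}\|y\|_Y^2+\nu\|y\|_V^2\le C\big(\|y\|_Y^2+u^2\big)\big(1+\|y\|_Y^2\big).
\end{equation*}
The integral of $\|y\|_Y^2+u^2$ is bounded in terms of $R$. Gronwall's inequality bounds $y$ in $L^\infty(0,\infty;Y)$, and then in $L^2(0,\infty;V)$. The equation bounds $\dot y$ in $L^2(0,\infty;V^*)$. Thus $\|y\|_{W_\infty}\le C$.

A minimizing sequence $(u_n,y_n)$ therefore has a subsequence converging weakly in $L^2\times W_\infty$ to some $(\bar u,\bar y)$. By the Aubin-Lions lemma, $y_n\to\bar y$ in $L^2(0,T;Y)$ for every $T$. Consequently, $u_nNy_n\to\bar uN\bar y$ in the sense of $V^*$-valued distributions. By the uniform bound in $Y$, we also have $f(Hy_n)\to f(H\bar y)$ in $L^2(0,T;\R^d)$. Hence $(\bar u,\bar y)$ solves \eqref{eq:state}, and it is optimal by weak lower semicontinuity of the cost.
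\end{proof}

\end{document}
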